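\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eo}{\mathbb{E}_{o,a}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}
\title{Minimax Rates for Preference Learning and Proactive Caching under Unknown Markov Renewal Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proactive caching for mobile terminals (MTs) needs a forecast of where they will be and what they will request. We determine how well this can be learned when each MT follows an unknown Markov renewal process and has an unknown content preference. Consider any connected planar network of $N$ cells, with $M\ge2$ MTs that may travel in groups, request rate $R$, caches of size $\theta$ and $F\ge2\theta$ contents. Caches are filled for a window $t_d$ from a history of length $T$. Put $n=T/t_d$ and $b=RT\max\{1,M/N\}$. Up to universal constants and truncation at one, the minimax loss of hit ratio is $\sqrt{N/n}+\sqrt{\theta/b}$, and the minimax $\ell_1$ error of the geographic preference is $\sqrt{(N/n)\log(\ee+n/N)}+\sqrt{F/b}$. Hence arbitrary sojourn time distributions put an unavoidable logarithm in the prediction error, but none in the hit ratio. The results hold in continuous time, with no assumption on mixing, smoothness or the number of handovers in a window. One decentralized algorithm without tuning parameters attains both rates, and the lower bounds hold even for a central learner. We also give upper bounds on every graph, which are tight for the prediction error when the history is long.
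\end{abstract}

\section{Introduction}
An edge cache is filled before the requests arrive, and in the meantime the MTs move. The contents that will be popular in a cell therefore depend on both the preferences and the mobility of the MTs. Neither is known to the network. A basic design question is how long the network must observe its users before it can cache almost as well as an operator who knows both.

\subsection{Background}
Content placement for a given Markov mobility model is optimized in \cite{PT}, and Markov renewal processes are used to describe handovers and sojourn times in \cite{LH}. Individual preferences of mobile users are learned in \cite{Malik}. Learning guarantees for caching are given for a fixed popularity profile in \cite{BNP}, for time-varying profiles under mixing conditions in \cite{BNGP}, and against the best static placement in \cite{BBS}. These guarantees do not cover a benchmark that forecasts each MT from its current cell and elapsed sojourn time.

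In statistics, estimation of a fixed Markov renewal kernel has a classical asymptotic theory \cite{MP}, and universally consistent estimators for renewal processes are given in \cite{MW}. The closest finite-sample results concern one-step prediction in discrete time under Kullback--Leibler (KL) loss, without mixing assumptions. From $n$ observations, the minimax risk is of order $(N^2/n)\log(n/N^2)$ for Markov chains with $3\le N\le O(\sqrt n)$ states \cite{HJW1}. It is of order $n^{-1/2}$ for renewal processes \cite{HJW2}, and this rate is attainable in polynomial time \cite{CM}. It is noted in \cite{HJW2} that predictors based on the empirical hazard appear hard to analyze without further assumptions. Mixing-free estimation of discrete-time Markov chains is also studied in \cite{MA}.

\subsection{Motivation}
Ye, Xiao and Skoglund \cite{YXS} proposed to learn the \emph{geographic preference} of a decentralized caching network by weighting requests with residence times predicted from a Markov renewal model. They proved that their training algorithms converge, and they evaluated the $\ell_1$ prediction error and the hit ratio by experiment. The best possible values of these two criteria were not addressed.

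The results above do not supply them. Pinsker's inequality turns the KL rate for a renewal process into an $\ell_1$ rate of only $n^{-1/4}$. In continuous time the law of a sojourn cannot be learned uniformly in total variation at all. Moreover, a window may contain any number of handovers, through cells that were rarely visited before. We overcome these difficulties and obtain the following results.
\begin{itemize}
\item We give a decentralized predictor of residence times whose $\ell_1$ error is $O\big(\sqrt{(D/n)\log(\ee+n/D)}\big)$ on any graph with $D$ directed edges (Theorem \ref{t:res}). The constant does not depend on the mobility kernel.
\item We prove that most popular caching (MPC) based on this predictor loses only $O\big(\sqrt{D/n}+\sqrt{\theta/b}\big)$ of the hit ratio (Theorem \ref{t:up}). This is a parametric rate, although the mobility model is infinite-dimensional.
\item We prove matching lower bounds on every planar network, for all $T$, $t_d$ and $R$ (Theorem \ref{t:low} and Corollary \ref{c:main}). In particular, caching is strictly easier than prediction, and centralization gains at most a constant factor.
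\end{itemize}
Several tools come from earlier work. Averaging over the length of the history is used in \cite{YB,HJW1,HJW2}. The comparison of visit counts through commute times and chaining is due to Kahn, Kim, Lov\'asz and Vu \cite{KKLV}. The reduction of decision losses to threshold losses is standard in forecasting; see \cite{UC}. The terms $\sqrt{F/b}$ and $\sqrt{\theta/b}$ come from standard arguments, and the mobility terms are our contribution.

Section II states the model and analyzes mobility learning. Section III treats preference prediction and the hit ratio. Section IV gives the lower bounds and discusses their scope, and Section V concludes. The longer proofs are in the appendices.

\section{System Model and Decentralized Mobility Learning}
The network is a connected undirected graph $\mathcal G(\mathcal V,\mathcal E)$ with $N\ge2$ agents, each serving one cell. Agent $i$ has neighbors $\mathcal V_i$, degree $d_i$, and room for $\theta$ of the $F$ contents. Let $D=2|\mathcal E|$, so that $D\ge N$. The agents observe $M$ MTs during $[-T,0]$ and fill their caches for $[0,t_d]$. Put
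\[
n=T/t_d,\qquad b=RT\max\{1,M/N\},
\]
where $R$ is the request rate of an MT. From now on the time unit is $t_d$, so the history is $[-n,0]$ and the window is $[0,1]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

\subsection{Problem Formulation}
\begin{assumption}\label{a:mob}
Each MT either never moves or follows a stationary Markov renewal process with its own kernel $(Q_i)$. On entering cell $i$, it draws $(J,Z)\sim Q_i$ independently of the past, stays for time $Z>0$, and moves to $J\in\mathcal V_i$. The chain of visited cells is irreducible on a subset of $\mathcal V$, and the sojourn times have finite means.
\end{assumption}
\begin{assumption}\label{a:req}
The MTs are partitioned into convoys, possibly of size one. Members of a convoy share a trajectory, and different convoys move independently. MT $m$ requests content $f$ by a Poisson process of rate $RP_m(f)$, where $P_m$ is a probability vector. These processes are independent of each other and of the trajectories.
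\end{assumption}
The kernels, preferences and convoys are unknown. The \emph{state} of an MT at time $0$ is $(o,a)$, where $o$ is its cell and $a$ is the time since it entered $o$. Let $r_{m,i}$ be the expected time that MT $m$ spends in cell $i$ during the window, given its state. The geographic preference is
\begin{equation}
\bm q_i=\frac1M\sum_{m=1}^M r_{m,i}P_m\in\mathbb R^F .
\end{equation}
Given the whole past, $q_i(f)$ is the probability that a request in the window is made in cell $i$ for content $f$. A placement $(\mathcal C_i)$ thus has hit ratio $\sum_i\sum_{f\in\mathcal C_i}q_i(f)$. An oracle that knows the model and the whole past attains $\sum_i\Phi(\bm q_i)$, where $\Phi$ is the sum of the $\theta$ largest entries. The prediction error of an estimate $(\hat{\bm q}_i)$ and the hit ratio loss of a placement are
\begin{equation}
\varepsilon=\E\sum_i\|\hat{\bm q}_i-\bm q_i\|_1,\qquad
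\Delta=\E\sum_i\Big[\Phi(\bm q_i)-\sum_{f\in\mathcal C_i}q_i(f)\Big].
\end{equation}
Let $\varepsilon^*$ and $\Delta^*$ be their minimax values. The supremum is over Assumptions \ref{a:mob} and \ref{a:req}. The infimum is over all randomized rules that see every trajectory and request in the history.

We first estimate the vector $\bm r$ of one MT and drop the index $m$. Each agent logs the entrances of the MT to its own cell, and the record $(J,Z)$ of each completed visit. Algorithm \ref{alg1} sends a probe between neighboring agents, which route it by resampling their logs. Let $\hat{\bm r}^B$ be the expected occupation vector of the probe during $[0,1]$, given the logs and $B$. The estimate $\hat{\bm r}$ is its average over $B$.

\begin{algorithm}[h]
\caption{Probe for an MT in state $(o,a)$}\label{alg1}
\begin{algorithmic}[1]
\STATE Agent $o$ draws $B$ uniformly from $[0,n]$. Let $t_B$ be the earliest entrance to $o$ in $[-B,0]$.
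\STATE A completed visit is \emph{retained} if it began at or after $t_B$. If $t_B$ does not exist, nothing is retained.
\STATE Agent $o$ picks uniformly one of its retained records with $Z>a$, and sends the probe to $J$ with clock $Z-a$ and stamp $t_B$. If there is no such record, the probe stays at $o$ throughout.
\STATE While the clock is below $1$, the receiving agent picks uniformly one of its retained records, advances the clock by $Z$, and forwards the probe to $J$.
\end{algorithmic}
\end{algorithm}

The retained visits form complete cycles from $o$ to $o$. Hence every agent that receives the probe has a retained record.

\subsection{Error Analysis}
A static MT is predicted exactly, so assume that the MT moves. We use the following standard properties of stationary Markov renewal processes \cite[Ch.~VI--VII]{Asm}. Let $p_{ij}=Q_i(J=j)$, let $\nu_i$ be the rate of entrances to $i$, and put $\nu_e=\nu_ip_{ij}$ for a directed edge $e=(i,j)$. Cells and edges of rate zero are omitted from all sums.
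\begin{itemize}
\item A sojourn that ends through $e$ has a distribution function $\Psi_e$ with mean $\bar z_e$, and $\sum_e\nu_e\bar z_e=1$. The state has density $\rho(o,a)=\nu_oQ_o(Z>a)$.
\item Given $(o,a)$, the future is independent of the past. The entrances to $o$ cut the path before time $-a$ into i.i.d.\ cycles $C_1,C_2,\dots$, with the most recent first. Each is distributed as the process from one entrance to $o$ until the next, and has mean length $1/\nu_o$.
\end{itemize}
Playing $C_1,C_2,\dots$ in this order gives a copy of the process started at $o$. In this order, the records of each cell are therefore i.i.d., and so are the durations on each edge. We write $\Eo$ for expectation given the state.

For sample means $\bar Y_l$ of i.i.d.\ variables, Doob's inequality for reverse martingales gives
\begin{equation}\label{doob}
\E\sup_{l\ge k}(\bar Y_l-\E Y_1)^2\le 4\operatorname{Var}(Y_1)/k\qquad(k>0).
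\end{equation}
The number of retained records depends on their values. The random choice of $B$ controls this dependence.

\begin{lemma}\label{l:back}
Consider i.i.d.\ blocks with positive lengths $\tau_1,\tau_2,\dots$ of mean $1/\mu$, independent of $B$. Let $K$ be the number of $k\ge1$ with $a+\tau_1+\dots+\tau_k\le B$.
\begin{enumerate}
\item Let $X_k\ge0$ be a function of the first $k$ blocks, and let $\alpha\in\{1/2,3/4\}$. If $\E\sup_{l\ge k}X_l\le\beta k^{-\alpha}$ for all $k\ge1$, then $\E[X_K;K\ge1]\le5\beta(n\mu)^{-\alpha}$.
\item Let $Y_k\in[0,1]$ be a fixed function of block $k$, with mean $g$, and put $\bar Y_0=0$. Then
\[
0\le g-\E\bar Y_K\le\frac{ga}n+\frac1{n\mu},\qquad \Pr(K=0)\le\frac an+\frac1{n\mu}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $k\ge1$, the probability of $K=k$ given the first $k$ blocks is at most $\E\tau_{k+1}/n$. With $s=\lceil n\mu\rceil$, the expectation in 1) is thus at most $(n\mu)^{-1}\sum_{1\le k<s}\beta k^{-\alpha}+\beta s^{-\alpha}$, which gives the claim. The event $K=k$ is invariant under permutations of the first $k$ blocks, so $\E\bar Y_K=\E[Y_1;K\ge1]$. Given the first block, $K=0$ has probability at most $(a+\tau_1)/n$. This proves 2).
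\end{proof}

We treat the first handover and the later ones separately. Let $g_j(t)=Q_o(J=j,\,Z\le a+t\mid Z>a)$. Let $\hat g_j(t)$ be the corresponding frequency among the retained records of $o$ with $Z>a$, or zero if there are none. Put
\[
\xi_j(t)=\big(|\hat g_j(t)-g_j(t)|-g_j(t)/8\big)_+ .
\]
The next lemma shows that a logarithm arises only from small relative fluctuations. It is absent from the bias and from $\xi_j$.

\begin{lemma}\label{l:first}
For $n\ge D$ and $t\in[0,1]$,
\begin{align}
\Eo|\hat g_j(t)-g_j(t)|&\lesssim\sqrt{\frac{g_j(t)}{n\rho(o,a)}}+\frac{a\,g_j(t)}n,\label{f1}\\
\E\sum_j\int_0^1|\hat g_j-g_j|\,dt&\lesssim\sqrt{\frac Dn\log\Big(\ee+\frac nD\Big)},\label{f2}\\
\E\sum_j\int_0^1\big(\xi_j+|\Eo\hat g_j-g_j|\big)\,dt&\lesssim\sqrt{\frac Dn}.\label{f3}
\end{align}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

For the later handovers, we need enough data along the route that the MT is about to take. The following lemma replaces a mixing assumption. Fix $k\ge1$ and put $\ell=k/\nu_o$. Call a cell $i$ \emph{covered} if $C_1,\dots,C_k$ visit it at least $\ell\nu_i/2$ times. Call an edge $e$ covered if they traverse it at least $\ell\nu_e/4$ times.

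\begin{lemma}\label{l:cover}
Fix a walk from $o$ with edges $e_1,\dots,e_s$ of positive rate, and let $W=\sum_t1/\nu_{e_t}$. The probability that some cell or edge of the walk is uncovered is $\lesssim W/\ell$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Let $\bm u_j(s)\in\mathbb R^N$ be the distribution of the position at time $s$ after an entrance to $j$, and let $\bm w_j(t)=\int_0^t\bm u_j(s)\,ds$. Define $\hat{\bm w}^k_j$ in the same way from the empirical kernel of $C_1,\dots,C_k$. For the analysis, we complete this kernel by the true one at cells without records; the probe never reaches them. Put
\[
\omega^k_j(t)=\sup_{t'\le t}\|\hat{\bm w}^k_j(t')-\bm w_j(t')\|_1,\qquad
\Omega_k=\sum_j\int_{(0,1]}\omega_j^k(1-x)\,dg_j(x).
\]

\begin{lemma}\label{l:later}
If $K$ is the number of retained cycles, then $\E[\Omega_K;K\ge1]\lesssim\sqrt{D/n}$.
\end{lemma}
\begin{proof}
See Appendix C.
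\end{proof}

\begin{theorem}[Accuracy of Algorithm \ref{alg1}]\label{t:res}
Under Assumption \ref{a:mob},
\[
\E\|\hat{\bm r}-\bm r\|_1\le\E\|\hat{\bm r}^B-\bm r\|_1\lesssim\sqrt{\frac Dn\log\Big(\ee+\frac nD\Big)} .
\]
\end{theorem}
\begin{proof}
The first inequality is Jensen's. The error is at most $2$, so assume $n\ge D$. Let $\bm 1_o$ be the unit vector of cell $o$. Conditioning on the first handover gives
\begin{equation}\label{rep}
\bm r=\bm1_o+\sum_j\int_0^1g_j(1-s)\big(\bm u_j(s)-\bm1_o\big)ds,
\end{equation}
and the same identity holds for the probe. Hence $\hat{\bm r}^B-\bm r=\bm\delta+\bm\eta$, where
\begin{equation}\label{dec}
\bm\delta=\sum_j\int_0^1(\hat g_j-g_j)(1-s)\big(\bm u_j(s)-\bm1_o\big)ds,\qquad
\bm\eta=\sum_j\int_{(0,1]}(\hat{\bm w}_j^K-\bm w_j)(1-x)\,d\hat g_j(x).
\end{equation}
If $K=0$, then $\bm\eta=\bm 0$. Otherwise $\omega^K_j$ is nondecreasing, $2$-Lipschitz and zero at $0$. Since $\hat g_j\le\frac98g_j+\xi_j$,
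\[
\|\bm\eta\|_1\le\sum_j\int_0^1\hat g_j(1-s)(\omega_j^K)'(s)\,ds\le\frac98\Omega_K+2\sum_j\int_0^1\xi_j\,dt .
\]
Lemma \ref{l:later} and \eqref{f3} now give
\begin{equation}\label{eta}
\E\|\bm\eta\|_1\lesssim\sqrt{D/n}.
\end{equation}
Finally $\|\bm\delta\|_1\le2\sum_j\int_0^1|\hat g_j-g_j|\,dt$, and \eqref{f2} completes the proof.
\end{proof}

On average over the decision time, even stationarity is unnecessary.

\begin{corollary}[Arbitrary start]\label{c:start}
Let an MT enter any cell at time $0$ and follow any kernel, possibly reducible or with infinite means. Let $\mathrm{err}(t)$ be the expected $\ell_1$ error of Algorithm \ref{alg1} run at time $t$ on the history $[0,t]$. Then $n^{-1}\int_0^n\mathrm{err}(t)\,dt\lesssim\sqrt{(D/n)\log(\ee+n/D)}$.
\end{corollary}
\begin{proof}
See Appendix D.
\end{proof}

\section{Mobility-Aware Preference Prediction and Caching}
\subsection{Preference Prediction}
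Algorithm \ref{alg2} keeps the principle of \cite{YXS} that requests should be weighted by predicted residence times. The weights in \cite{YXS} allow one handover per window, which can cause a constant error even with unlimited data. For example, if an MT alternates between two cells every $t_d/100$, that rule assigns $99\%$ of the window to the neighboring cell, while the correct share is one half. We use the weights of Algorithm \ref{alg1} instead.

\begin{algorithm}[h]
\caption{Mobility-aware caching}\label{alg2}
\begin{algorithmic}[1]
\STATE During the history, the request histogram of each MT is passed to the next agent at each handover. Let $\hat P_m$ be the final histogram of MT $m$ divided by $RT$.
\STATE At time $0$, probes of Algorithm \ref{alg1} carrying $\hat P_m$ give each agent $i$ the weight $\hat r_{m,i}$.
\STATE Agent $i$ forms $\hat{\bm q}_i=\frac1M\sum_m\hat r_{m,i}\hat P_m$ and caches the contents with the $\theta$ largest entries.
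\end{algorithmic}
\end{algorithm}

\subsection{Hit Ratio Analysis}
Bounding the hit ratio loss by the prediction error would keep the logarithm of Theorem \ref{t:res}. That logarithm collects errors from many scales of the elapsed time $a$. A cache decision changes only when a residence time is close to a threshold set by the other MTs. The next theorem shows that no choice of thresholds can exploit all the scales together.

\begin{theorem}[Error seen by convex functions]\label{t:cvx}
Under Assumption \ref{a:mob}, for all convex $1$-Lipschitz functions $\phi_1,\dots,\phi_N$ on $\mathbb R$ and $c\in\{1,2\}$,
\[
\Big|\E\sum_i\big[\phi_i\big(r_i+c(\hat r_i-r_i)\big)-\phi_i(r_i)\big]\Big|\lesssim\sqrt{D/n}.
\]
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{theorem}[Performance of Algorithm \ref{alg2}]\label{t:up}
Under Assumptions \ref{a:mob} and \ref{a:req},
\begin{equation}\label{up}
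\varepsilon\lesssim\min\Big\{1,\sqrt{\frac Dn\log\Big(\ee+\frac nD\Big)}+\sqrt{\frac Fb}\Big\},\qquad
\Delta\lesssim\min\Big\{1,\sqrt{\frac Dn}+\sqrt{\frac\theta b}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
We have $\Delta\le1$, and $\varepsilon\le2$ because $\E\|\hat P_m\|_1=1$. Put $\tilde{\bm q}_i=\frac1M\sum_m\hat r_{m,i}P_m$. Given the trajectories, the $\hat P_m(f)$ are independent, with mean $P_m(f)$ and variance $P_m(f)/(RT)$. Since each $\hat{\bm r}_m$ is a probability vector,
\begin{equation}\label{pref}
\E\sum_i\|\hat{\bm q}_i-\tilde{\bm q}_i\|_2\le\frac{\E\sum_i\big(\sum_m\hat r_{m,i}^2\big)^{1/2}}{M\sqrt{RT}}\le\frac{\min\{M,\sqrt{MN}\}}{M\sqrt{RT}}=\frac1{\sqrt b}.
\end{equation}
The bound on $\varepsilon$ follows from $\|\cdot\|_1\le\sqrt F\|\cdot\|_2$ and Theorem \ref{t:res}.

Evaluating $2\hat{\bm q}_i-\bm q_i$ on the chosen set $\mathcal C_i$ shows that
\begin{equation}\label{second}
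\Phi(\bm q_i)-\sum_{f\in\mathcal C_i}q_i(f)\le\Phi(\bm q_i)+\Phi(2\hat{\bm q}_i-\bm q_i)-2\Phi(\hat{\bm q}_i).
\end{equation}
The function $\Phi$ is convex, $1$-Lipschitz in $\ell_1$ and $\sqrt\theta$-Lipschitz in $\ell_2$. By \eqref{pref},
\[
\Delta\le4\sqrt{\theta/b}+S_2-2S_1,\qquad S_c=\E\sum_i\big[\Phi\big(\bm q_i+c(\tilde{\bm q}_i-\bm q_i)\big)-\Phi(\bm q_i)\big].
\]
To bound $S_c$, replace $\bm r_m$ by $\bm r_m+c(\hat{\bm r}_m-\bm r_m)$ for one convoy at a time. The members of a convoy share both $\bm r$ and $\hat{\bm r}$. Condition on the other convoys, which are independent of this one. If it has $M'$ members, the term of cell $i$ is a fixed convex $(M'/M)$-Lipschitz function of its residence time in $i$. By Theorem \ref{t:cvx}, the replacement changes the expectation by $\lesssim(M'/M)\sqrt{D/n}$ in absolute value. Summing over convoys gives $|S_c|\lesssim\sqrt{D/n}$.
\end{proof}

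Exact computation of $\hat{\bm r}$ is not needed. The average of $\lceil n\rceil$ independent probes differs from it by at most $\sum_i\sqrt{\hat r_i/n}\le\sqrt{N/n}$ in expected $\ell_1$ norm. Both the prediction error and the right side of \eqref{second} are Lipschitz in $\ell_1$, so \eqref{up} remains valid with $\lceil n\rceil$ probes per MT.

\section{Lower Bounds and Discussion}
\subsection{Minimax Rates}
\begin{theorem}[Lower bounds]\label{t:low}
For every connected graph with $N\ge2$, all $M\ge2$ and $F\ge2\theta\ge2$, and all $T,t_d,R>0$,
\begin{equation}\label{low}
\varepsilon^*\gtrsim\min\Big\{1,\sqrt{\frac Nn\log\Big(\ee+\frac nN\Big)}+\sqrt{\frac Fb}\Big\},\qquad
\Delta^*\gtrsim\min\Big\{1,\sqrt{\frac Nn}+\sqrt{\frac\theta b}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

Connected, non-overlapping cells in the plane, adjacent when they share a boundary segment, form a planar graph. Then $N\le D\le6N$, and Theorems \ref{t:up} and \ref{t:low} give our main result.

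\begin{corollary}[Minimax rates]\label{c:main}
Under the conditions of Theorem \ref{t:low}, on every planar network,
\begin{align*}
\Delta^*&\asymp\min\Big\{1,\ \sqrt{\frac{Nt_d}T}+\sqrt{\frac{\theta\min\{M,N\}}{MRT}}\Big\},\\
\varepsilon^*&\asymp\min\Big\{1,\ \sqrt{\frac{Nt_d}T\log\Big(\ee+\frac T{Nt_d}\Big)}+\sqrt{\frac{F\min\{M,N\}}{MRT}}\Big\}.
\end{align*}
Algorithm \ref{alg2} attains both rates.
\end{corollary}

For dense graphs, the number of edges in the prediction bound is also necessary.

\begin{proposition}\label{p:dense}
For every connected graph there is an $n_0$ such that, for $n\ge n_0$ and under the conditions of Theorem \ref{t:low}, the first bound in \eqref{up} equals $\varepsilon^*$ up to a universal constant.
\end{proposition}
\begin{proof}
See Appendix G.
\end{proof}

\subsection{Discussion}
On a planar network, coming within a small $\delta$ of the oracle hit ratio takes a history of order
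\[
\frac1{\delta^2}\Big(Nt_d+\frac{\theta\min\{1,N/M\}}R\Big)
\]
in the worst case. This does not depend on the library size, the speed of the MTs or their mixing times.

The scope of the lower bounds should be kept in mind. Their mobility terms use one convoy for $\varepsilon^*$ and two for $\Delta^*$. A large population known to move independently may permit smaller errors, and we do not determine that rate. The bounds on $\varepsilon^*$ concern $\bm q$, which includes the share of traffic in each cell. On dense graphs, $\Delta^*$ is determined only within a factor $O(\sqrt{D/N})$.

\section{Conclusions}
We have determined the minimax prediction error and hit ratio loss of mobility-aware caching on planar networks under unknown Markov renewal mobility. Resampling local handover logs is optimal for both criteria up to constants. Unknown sojourn time distributions force a logarithmic factor in the prediction of geographic preference, while the hit ratio can be learned at a parametric rate.

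\appendices
\section{Proof of Lemma \ref{l:first}}
Fix $(o,a)$, $j$ and $t$, and abbreviate $\rho$, $g$, $\hat g$ and $\xi$. We may assume $g>0$, since otherwise $\hat g=0$ almost surely. Cut the sequence $C_1,C_2,\dots$ after each cycle whose first sojourn exceeds $a$. The resulting blocks are i.i.d., with mean length $1/\rho$ by Wald's identity. Each block has exactly one record of $o$ with $Z>a$, and it is retained exactly when the whole block is retained. Thus $\hat g=\bar Y_K$ in Lemma \ref{l:back}, with $\mu=\rho$ and Bernoulli variables of mean $g$.

We have $\xi\le(8/g)^{1/2}|\hat g-g|^{3/2}$. By \eqref{doob} and Lemma \ref{l:back}, the event $K\ge1$ contributes $\lesssim g^{1/2}(n\rho)^{-1/2}$ to $\Eo|\hat g-g|$, and $\lesssim g^{1/4}(n\rho)^{-3/4}$ to $\Eo\xi$. The event $K=0$ contributes at most $g\Pr(K=0)$ to each. This quantity and $|\Eo\hat g-g|$ are both at most $ga/n+\min\{g,1/(n\rho)\}$. Therefore
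\[
\Eo|\hat g-g|\lesssim g^{1/2}(n\rho)^{-1/2}+\frac{ga}n,\qquad
\Eo\xi+|\Eo\hat g-g|\lesssim g^{1/4}(n\rho)^{-3/4}+\frac{ga}n .
\]
The first inequality is \eqref{f1}. Both left sides are also at most $3g$, because $\Eo\hat g\le g$.

Put $\lambda=\lambda_{oj}(a)=n\rho g_j(1)=n\nu_oQ_o(J=j,\,a<Z\le a+1)$. Since $\int_{(Z-1)_+}^Z(1+a)\,da\le2Z$,
\begin{equation}\label{budget}
\sum_{o,j}\int_0^\infty(1+a)\lambda_{oj}(a)\,da\le2n .
\end{equation}
Multiplied by $\rho$, the two left sides above are $\lesssim n^{-1}\min\{\lambda,\lambda^\gamma\}+a\lambda/n^2$, with $\gamma=1/2$ and $\gamma=1/4$ respectively. We sum over $(o,j)$ and integrate over $a$. The last term gives at most $2/n$. With $A=\sqrt{n/D}$, the ages $a>A$ give at most $2/A$ in the first term. For the other ages, H\"older's inequality and \eqref{budget} give
\[
\sum_{o,j}\int_0^A\lambda^\gamma\,da\le(2n)^\gamma\Big(D\int_0^A(1+a)^{-\gamma/(1-\gamma)}da\Big)^{1-\gamma}.
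\]
This is $\sqrt{2nD\log(1+A)}$ for $\gamma=1/2$, and $\lesssim\sqrt{nD}$ for $\gamma=1/4$. Dividing by $n$ proves \eqref{f2} and \eqref{f3}.

\section{Proof of Lemma \ref{l:cover}}
We may assume $W\le\ell/48$. Let $L_i$ be the number of visits to $i$ in $C_1,\dots,C_k$, divided by $\nu_i$. Then $L_o=\ell$.

\emph{Two cells.} This step adapts \cite[Lemma 5.2]{KKLV} to our setting, which need not be reversible. Let $\kappa(i,j)$ be the mean time from an entrance to $i$ until the process has reached $j$ and returned to $i$, with $\kappa(i,i)=0$. It is a sum of two mean hitting times, so it is symmetric and satisfies the triangle inequality.

For $i\ne j$, let $\alpha$ be the probability that a cycle from $i$ visits $j$, and define $\alpha'$ with the roles exchanged. Wald's identity gives $\kappa(i,j)=1/(\nu_i\alpha)=1/(\nu_j\alpha')$. In particular $\kappa(i,j)\ge1/\nu_i$, and $\kappa(i,j)\le1/\nu_e$ if $e=(i,j)$ is an edge.

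The number of visits to $j$ in a cycle from $i$ is zero with probability $1-\alpha$, and is otherwise geometric with mean $1/\alpha'$. Let $Y$ be this number divided by $\nu_j$. Then $\E Y=1/\nu_i$ and $\E Y^2\le2\kappa(i,j)/\nu_i$. We claim that
\begin{equation}\label{pair}
\Pr(L_i\ge u,\ L_j<u-y)\le\exp\Big(-\frac{y^2}{16\ell\kappa(i,j)}\Big)\qquad\text{if }2\kappa(i,j)\le y\le u\le\ell .
\end{equation}
On this event, the first $c=\lceil u\nu_i\rceil-1$ cycles from $i$ lie within the concatenation of $C_1,\dots,C_k$. Hence $Y_1+\dots+Y_c<u-y\le c/\nu_i-y/2$. Chernoff's method, with $\ee^{-x}\le1-x+x^2/2$ for $x\ge0$, bounds the probability of this by $\exp(-(y/2)^2/(2c\E Y^2))$. Since $c/\nu_i\le\ell$, \eqref{pair} follows.

\emph{All cells of the walk.} Write the walk as $i_0=o,i_1,\dots,i_s$, and place index $t$ at the point $\sum_{t'\le t}1/\nu_{e_{t'}}$ of $[0,W]$. The distance between two points bounds the commute time of their cells. For $h\ge0$, partition $[0,W]$ into $2^h$ dyadic intervals, and let $t(h)$ be the first index in the interval containing $t$. Then $t(0)=0$, and $t(h)=t$ for large $h$. For each $h\ge1$ there are at most $2^h$ pairs $(t(h-1),t(h))$, each with commute time at most $2^{1-h}W$.

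Put $y_h=2^{-h/4}\ell/12$ and $u_h=\ell-y_1-\dots-y_h$, so that $u_h>\ell/2$. Suppose $i_t$ is uncovered. Then for some $h\ge1$, the cell of $t(h-1)$ has $L\ge u_{h-1}$, while the cell of $t(h)$ has $L<u_h$. These cells are distinct, and $y_h\ge2^{2-h}W$, so \eqref{pair} applies. Using $\ee^{-x}\le6/x^3$, the total probability is at most
\[
\sum_{h\ge1}2^h\exp\Big(-\frac{2^{h/2}\ell}{4608W}\Big)\lesssim(W/\ell)^3\le W/\ell .
\]

\emph{Edges.} Suppose $i$ is covered and $e=(i,j)$ is not. Among the first $\lceil\ell\nu_i/2\rceil$ records of $i$, the number leading to $j$ is then less than half its mean. By Chebyshev's inequality this has probability at most $8/(\ell\nu_e)$. The sum over the walk is $8W/\ell$.

\section{Proof of Lemma \ref{l:later}}
Fix $(o,a)$. Put $i_0=o$, let $i_1,i_2,\dots$ be the cells entered after time $0$, and let $\sigma$ be the number entered during $(0,1]$. Write $e_s=(i_s,i_{s+1})$, and define
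\[
v_e=\Eo\#\{1\le s\le\sigma:e_s=e\},\qquad v_i=\sum_jv_{(i,j)},\qquad
\bar W=\sum_e\frac{v_e}{\nu_e}+\sum_j\frac{g_j(1)}{\nu_{(o,j)}} .
\]
Stationarity gives $\E v_e=\nu_e$. Also, the first handover occurs in the window and uses $e$ with probability at most $\nu_e$. Hence $\E\bar W\le2D$.

Fix $l\ge k\ge1$ and condition on the past cycles. Coverage always refers to the first $k$ cycles, with $\ell=k/\nu_o$. Let $\hat p_{ij}$ and $\hat\Psi_e$ be the empirical quantities of the first $l$ cycles, with the true ones used where there are no records.

\emph{Separating directions from durations.} Under a measure $\mathbf P$, draw the first handover from its true conditional law, and draw $i_2,i_3,\dots$ according to $p$. Take independent uniform variables $U_s$, and put $Z_s=\Psi_{e_s}^{-1}(U_s)$ and $\hat Z_s=\hat\Psi_{e_s}^{-1}(U_s)$. Define $\hat{\mathbf P}$ in the same way, but draw $i_2,i_3,\dots$ according to $\hat p$. Under both measures, compute $\sigma$ from the durations $Z_s$.

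Let $\mathcal F_s$ be generated by the first handover and by $(e_t,U_t)$ for $t\le s$. Then $\sigma$ is finite almost surely, and $\{\sigma\ge s\}\in\mathcal F_{s-1}$. Let $\TV$ be the total variation distance of the two measures on $\mathcal F_\sigma$, and put $\Upsilon=\sum_{s=1}^\sigma|Z_s\wedge1-\hat Z_s\wedge1|$.

Suppose the first handover goes to $j$ at time $x\le1$, and let $t\le1-x$. Let $\bm O$ and $\hat{\bm O}$ be the occupation vectors of the next $t$ time units, computed with the durations $Z_s$ and $\hat Z_s$ respectively. Then
\[
\|\bm O-\hat{\bm O}\|_1\le2\min\{1,\Upsilon\}.
\]
To see this, first replace the durations with $s>\sigma$ and truncate all durations at $1$, which has no effect. Then replace the others one at a time. Changing one duration by $z$ changes the time spent in that visit by at most $|z|$. The times spent in later visits all change in the opposite direction, by the same total amount.

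Given $(j,x)$, the mean of $\bm O$ under $\mathbf P$ is $\bm w_j(t)$, and the mean of $\hat{\bm O}$ under $\hat{\mathbf P}$ is $\hat{\bm w}^l_j(t)$. Both $\bm O$ and $\Upsilon$ are $\mathcal F_\sigma$-measurable. Change the measure, take the supremum over $t$, and integrate over $(j,x)$, which has the same law under both measures. This gives
\begin{equation}\label{split}
\Omega_l\le4\TV+2\mathbf E\min\{1,\Upsilon\}.
\end{equation}

\emph{Durations.} Let $\beta$ be the $\mathbf P$-probability that $\sigma\ge1$ and the walk $i_0,\dots,i_{\sigma+1}$ has an uncovered cell or edge. Since $U_s$ is independent of $\{\sigma\ge s,\ e_s=e\}$,
\begin{equation}\label{dur}
\mathbf E\min\{1,\Upsilon\}\le\beta+\sum_{e\text{ covered}}v_e\int_0^1|\hat\Psi_e-\Psi_e|\,dx .
\end{equation}

\emph{Directions.} Put $\chi_i=\sum_j(\hat p_{ij}-p_{ij})^2/p_{ij}$. The likelihood ratio $\Lambda_s=\prod_{t=1}^s\hat p_{e_t}/p_{e_t}$ is a $\mathbf P$-martingale. Its $s$-th increment has conditional variance $\Lambda_{s-1}^2\chi_{i_s}$. Let $\tau$ be the first $s\ge0$ at which $s=\sigma$, or $\Lambda_s\ge2$, or $i_{s+1}$ is uncovered. Then $\mathbf E(\Lambda_\tau-1)^2\le4\sum_{i\text{ covered}}v_i\chi_i$. Outside the event that defines $\beta$, either $\tau=\sigma$ or $|\Lambda_\tau-1|\ge1$. Therefore
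\begin{equation}\label{dir}
\TV=\mathbf E(1-\Lambda_\sigma)_+\le\beta+2\Big(\sum_{i\text{ covered}}v_i\chi_i\Big)^{1/2}.
\end{equation}

\emph{Averaging over the past.} The future walk is independent of the cycles. Lemma \ref{l:cover} thus gives $\Eo\beta\lesssim\min\{1,\bar W/\ell\}\le\sqrt{\bar W/\ell}$. For a covered cell, $\chi_i$ is at most its supremum over all sample sizes of at least $\ell\nu_i/2$. By \eqref{doob}, this supremum has mean at most $8d_i/(\ell\nu_i)$. Likewise, the supremum of the integral in \eqref{dur} over sample sizes of at least $\ell\nu_e/4$ has mean at most
\[
4\int_0^1\sqrt{\frac{1-\Psi_e(x)}{\ell\nu_e}}\,dx\le4\sqrt{\frac{\bar z_e}{\ell\nu_e}} .
\]
Neither $\beta$ nor these suprema depend on $l$. Hence \eqref{split}--\eqref{dir} yield
\[
\Eo\sup_{l\ge k}\Omega_l\lesssim\Xi\sqrt{\frac{\nu_o}k},\qquad
\Xi=\sqrt{\bar W}+\Big(\sum_i\frac{d_iv_i}{\nu_i}\Big)^{1/2}+\sum_ev_e\sqrt{\frac{\bar z_e}{\nu_e}} .
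\]
Lemma \ref{l:back} with $\mu=\nu_o$ gives $\Eo[\Omega_K;K\ge1]\lesssim\Xi/\sqrt n$. Finally, $\E\,\Xi\le\sqrt{2D}+\sqrt D+\sum_e\sqrt{\nu_e\bar z_e}\le4\sqrt D$.

\section{Proof of Corollary \ref{c:start}}
It suffices to prove
\begin{equation}\label{half}
\int_{n/2}^n\mathrm{err}(t)\,dt\lesssim\sqrt{nD\log(\ee+n/D)}
\end{equation}
for all $n>0$, and to sum this bound over $n,n/2,n/4,\dots$. It is trivial for $n<D$.

For $n\ge D$, add an auxiliary cell adjacent to all others. Interrupt the MT at rate $1/n$, hold it in the auxiliary cell for one time unit, and restart it in its initial cell. The stationary version of this process satisfies Assumption \ref{a:mob} on a graph with at most $3D$ directed edges.

The event that the last restart was $t$ time units ago, with no interruption since, has density $\ee^{-t/n}/(n+1)$. Given this event, the path since the restart has the original law, and the true residence vectors of the two processes differ by at most $2/n$. With probability $t/n$ we also have $B\le t$. Then $B$ is uniform on $[0,t]$, and the probe is that of the original MT at time $t$. The bound on $\hat{\bm r}^B$ in Theorem \ref{t:res} therefore gives
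\[
\int_{n/2}^n\frac{\ee^{-t/n}}{n+1}\,\frac tn\Big(\mathrm{err}(t)-\frac2n\Big)_+dt\lesssim\sqrt{\frac Dn\log\Big(\ee+\frac nD\Big)},
\]
which implies \eqref{half}.

\section{Proof of Theorem \ref{t:cvx}}
The left side is at most $4$, so assume that $n\ge D$ and that the MT moves.

\emph{Reduction to thresholds.} Let $\phi_i'$ be the right derivative. The measure $d\phi_i'$ has mass at most $2$, and
\[
0\le\phi_i(x+y)-\phi_i(x)-\phi_i'(x)y\le\int\big(|y|-|x-t|\big)_+\,d\phi_i'(t).
\]
Since $\bm r$ is a function of the state, the linear terms contribute at most $2\E\|\Eo(\hat{\bm r}-\bm r)\|_1$. This is $\lesssim\sqrt{D/n}$ by \eqref{f3}, \eqref{dec} and \eqref{eta}. In the remaining terms, Jensen's inequality lets us replace $\hat{\bm r}$ by $\hat{\bm r}^B$, and \eqref{eta} lets us drop $\bm\eta$. It is thus enough to show, for arbitrary fixed real $t_1,\dots,t_N$, that
\begin{equation}\label{thr}
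\E\sum_i\big(2|\delta_i|-|r_i-t_i|\big)_+\lesssim\sqrt{D/n}.
\end{equation}

Fix $o$. Write $\rho(a)=\rho(o,a)$, $\pi_o=\int_0^\infty\rho(a)\,da$ and $h(a)=\sum_jg_j(1)=1-\rho(a+1)/\rho(a)$, with $h=0$ where $\rho=0$. Let $k_{ji}(s)$ be the absolute value of entry $i$ of $\bm u_j(s)-\bm1_o$, so that $\sum_ik_{ji}(s)\le2$. With $j$ ranging over the possible successors of $o$, put
\[
y_i(a)=\sum_j\int_0^1g_j(1-s)k_{ji}(s)\,ds,\qquad c_i=\sum_j\int_0^1k_{ji}(s)\,ds .
\]
Then $\sum_iy_i\le2h$ and $\sum_ic_i\le2d_o$, and $c_i$ does not depend on $a$. By \eqref{rep}, $y_i=r_i$ for $i\ne o$, and $y_o=1-r_o$. After replacing $t_o$ by $1-t_o$, we may write $|y_i-t_i|$ in place of $|r_i-t_i|$. Call $i$ \emph{critical} at age $a$ if $|y_i-t_i|<y_i/4$.

\emph{Noncritical cells.} By \eqref{dec}, $|\delta_i|\le y_i/8+\sum_j\int_0^1\xi_j(1-s)k_{ji}(s)\,ds$. The noncritical terms of \eqref{thr} therefore sum to at most $4\sum_j\int_0^1\xi_j\,dt$, and \eqref{f3} applies.

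\emph{Critical cells.} Here $\frac34y_i<t_i<\frac54y_i$. By \eqref{f1} and the Cauchy--Schwarz inequality,
\begin{equation}\label{crit}
\Eo|\delta_i|\lesssim\sqrt{\frac{c_it_i}{n\rho(a)}}+\frac{a\,y_i}n .
\end{equation}
By \eqref{budget}, the last term contributes $\lesssim1/n$ in total.

Let $\zeta$ be the nonincreasing step function on $(0,\infty)$ that takes the value $\sqrt{c_i/t_i}$ on an interval of length $t_i$, for each $i$ with $t_i>0$, and is zero afterwards. The function $\Gamma(x)=\int_0^x\zeta$ is nondecreasing and concave. The critical thresholds sum to at most $3h(a)$, so
\begin{equation}\label{gam}
\sum_{i\text{ critical}}\sqrt{c_it_i}\le\Gamma(3h(a))\le3\big(1+ah(a)\big)\Gamma(1/a).
\end{equation}
Hardy's inequality \cite[Theorem 327]{HLP} states that $\int_0^\infty(\Gamma(x)/x)^2dx\le4\int_0^\infty\zeta^2$. Substituting $x=1/a$ gives $\int_0^\infty\Gamma(1/a)^2da\le8d_o$. Hence
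\begin{equation}\label{hardy}
I_o:=\int_0^\infty\sqrt{\rho(a)}\,\Gamma(1/a)\,da\le\sqrt{8d_o\pi_o}.
\end{equation}
To treat the term $ah(a)$, put $\psi(a)=a\Gamma(1/a)$ for $a>0$, and $\psi(a)=0$ otherwise. For $a>0$ we have
\[
\psi(a)-\psi(a-1)\le\Gamma(1/a),\qquad \sqrt{\rho(a)}\,h(a)\le2\big(\sqrt{\rho(a)}-\sqrt{\rho(a+1)}\big).
\]
A shift of the integration variable gives, for every $A>0$,
\[
\int_0^A\sqrt{\rho(a)}\,h(a)\psi(a)\,da\le2\int_0^A\sqrt{\rho(a)}\big(\psi(a)-\psi(a-1)\big)da\le2I_o .
\]
By \eqref{gam} and \eqref{hardy}, the first term of \eqref{crit} contributes in total $\lesssim n^{-1/2}\sum_o\sqrt{d_o\pi_o}\le\sqrt{D/n}$. This proves \eqref{thr}.

\section{Proof of Theorem \ref{t:low}}
It suffices to prove each term of \eqref{low} separately, truncated at one. We use Assouad's method \cite{Tsy}. Models are indexed by a finite sign vector $\bm s$, and the loss is at least a sum of nonnegative terms, one for each sign. If the risks of term $k$ under any two vectors differing only in sign $k$ sum to at least $\delta_k$, then the minimax risk is at least $\frac12\sum_k\delta_k$.

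If the two losses sum to at least $x$ for every decision, their risks sum to at least $x(1-\TV)$, where $\TV$ is the distance between the laws of the data. For the mobility terms we apply this conditionally on the state, and integrate against the smaller of the two state densities. We also use $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ for $0\le\gamma\le1/2$.

\emph{A mobility model on any graph.} Take laws $G_1,\dots,G_N$ on $(0,\infty)$ with finite means, and small $\iota,\varsigma>0$. The MT performs a simple random walk on $\mathcal G$. A visit to $i$ is a \emph{stop} with probability $\iota/d_i$, and then has duration law $G_i$. Every other visit lasts $\varsigma$. The stationary version satisfies Assumption \ref{a:mob}.

Stops are equally frequent in all cells. A cycle from $i$ contains a stop at $j$ with probability $\iota/d_i+O(\iota^2)$ for every $j$, and two or more stops with probability $O(\iota^2)$. So the transition probabilities between the cells of successive stops tend to $1/N$ as $\iota\to0$. If we then let $\varsigma\to0$, the travel time between stops vanishes. For each $a>0$, the state density and residence vector converge to those of a process whose stops follow each other immediately, in i.i.d.\ uniform cells. We compute these two quantities in the limit. Since there are finitely many sign vectors, Fatou's lemma shows that the resulting bounds hold up to a factor $2$ for some $\iota,\varsigma>0$.

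Condition on a state with $a>\varsigma$, so that the current visit is a stop. The past sequence of cells and stop marks has a law that does not depend on $(G_i)$. Given this sequence, the durations are independent. The chain of stop cells is doubly stochastic, so for small $\iota$ each past stop lies in a given cell with probability at most $2/N$. Reveal the sequence and the durations of the last $L$ completed stops. They determine the history if these durations sum to at least $n$. By Pinsker's inequality, the conditional laws of the history under $(G_i)$ and $(G_i')$ satisfy
\begin{equation}\label{tv}
\TV\le\Big(\frac LN\sum_i\mathrm{KL}(G_i\|G_i')\Big)^{1/2}+\Pr(\text{the $L$ durations sum to less than }n).
\end{equation}
In the next two constructions the preferences are known, so requests add no information. We may assume $n\ge N$, because a shorter history can only increase the minimax risk.

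\emph{Mobility term of $\varepsilon^*$.} Let all MTs form one convoy. Summing $\hat q_i(f)$ over $f$ gives an estimate of $r_i$ with error at most $\|\hat{\bm q}_i-\bm q_i\|_1$. Put $A=\lceil(n/N)^{1/4}\rceil$ and, for $1\le k\le A$,
\begin{equation}\label{par}
H=\sum_{l=1}^A\frac1l,\qquad\alpha_k=\frac{k^{-2}}{\sum_{l=1}^Al^{-2}},\qquad\gamma_k=\frac k6\sqrt{\frac{NH}n}.
\end{equation}
Then $k^{-2}/2\le\alpha_k\le k^{-2}$ and $1\le H\le A\le n$. Also $\gamma_k\le1/2$, because $A^{3/2}\le3\sqrt{n/N}$.

Let $G_i$ put mass $\alpha_k(1+s_{ik}\gamma_k)/2$ at $H+2k$, and mass $\alpha_k(1-s_{ik}\gamma_k)/2$ at $H+2k+1$. Its mean is at most $4H$. With $L=\lceil n/H\rceil\le2n/H$, the last term of \eqref{tv} is zero. Flipping $s_{ik}$ gives $\TV\le(3L\alpha_k\gamma_k^2/N)^{1/2}<1/2$.

Assign to $s_{ik}$ the error in $r_i$ on the event that $o=i$ and $a\in(H+2k-\frac12,H+2k)$. These events are disjoint. On such an event, $\bar G=G_i((a,\infty))=\sum_{l\ge k}\alpha_l$ does not depend on the signs, and $\rho(i,a)\ge\bar G/(4NH)$. The next stop outlasts the window, so
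\[
r_i=1-\Big(1-\frac1N\Big)\big(1+a-H-2k\big)\frac{\alpha_k(1+s_{ik}\gamma_k)}{2\bar G}.
\]
A flip changes this by at least $\alpha_k\gamma_k/(4\bar G)$. Thus $\delta_{ik}\gtrsim\alpha_k\gamma_k/(NH)$, and
\[
\varepsilon^*\gtrsim\frac1H\sum_k\alpha_k\gamma_k\gtrsim\sqrt{\frac{NH}n}\gtrsim\sqrt{\frac Nn\log\Big(\ee+\frac nN\Big)} .
\]

\emph{Mobility term of $\Delta^*$.} Take two convoys of $\lfloor M/2\rfloor\ge M/3$ MTs each. Their preferences are uniform on two disjoint sets of $\theta$ contents. A remaining MT is static, with uniform preference on the union.

Choose signs $s_{2k-1}=-s_{2k}$ for $k\le\lfloor N/2\rfloor$, and put $s_N=0$ if $N$ is odd. Let $\gamma=\sqrt{N/n}/100$. For the first convoy, a stop at $i$ is exponential with mean $1$ with probability $(1+\gamma s_i)/2$, and otherwise lasts $\varsigma$. The second convoy follows the same model with $\gamma=0$. In the limit, the first convoy jumps at rate one to an independent cell with law $(1+\gamma s_i)/N$. Hence
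\[
\rho(o,a)=\frac{1+\gamma s_o}N\,\ee^{-a},\qquad r_i=\frac{1+\gamma s_i}{\ee N}\quad(i\ne o).
\]
Each stop exceeds one time unit with probability at least $1/(4\ee)>0.09$. For $L=\lceil100n\rceil$, Chebyshev's inequality bounds the last term of \eqref{tv} by $1/4$. Flipping one pair of signs gives $\TV\le1/4+(6L\gamma^2/N)^{1/2}\le1/2$.

Assign to pair $k$ the loss in cell $i=2k-1$, on the event that neither convoy is in $i$ at time $0$. This event has mass at least $1/8$ under the smaller of the two joint state densities. Let $z$ be the fraction of the cache given to contents of the first convoy. The loss is at least $(1-z)\gamma/(3\ee N)$ if $s_i=1$, and at least $z\gamma/(3\ee N)$ if $s_i=-1$. So $\delta_k\gtrsim\gamma/N$, and $\Delta^*\gtrsim\sqrt{N/n}$.

\emph{Preference terms.} Spread static MTs as evenly as possible over $N'=\min\{M,N\}$ cells, with $M_i\le2M/N'$ in cell $i$. Fix an integer $1\le\vartheta\le F/2$, and let $\gamma=\frac14\min\{1,\sqrt{\vartheta/b}\}$. For $k\le\vartheta$, the MTs in cell $i$ give contents $2k-1$ and $2k$ the probabilities $(1\pm s_{ik}\gamma)/(2\vartheta)$. Request counts are independent Poisson variables. A flip has KL divergence at most $3M_iRT\gamma^2/\vartheta\le3/8$, so $\TV\le1/2$.

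For $\varepsilon^*$, take $\vartheta=\lfloor F/2\rfloor$. A flip changes $q_i(2k-1)$ by $M_i\gamma/(M\vartheta)$, and summing over $(i,k)$ gives $\varepsilon^*\gtrsim\gamma$.

For $\Delta^*$, take $\vartheta=\theta$. Compare each entry of $\bm q_i$ with the threshold $M_i/(2M\theta)$, which exactly $\theta$ entries exceed. The loss is at least the sum of the distances to this threshold over all contents on which the cache differs from the optimal one. Content $2k-1$ is treated wrongly under one of the two values of $s_{ik}$, at a cost of $M_i\gamma/(2M\theta)$. Summing gives $\Delta^*\gtrsim\gamma$.

\section{Proof of Proposition \ref{p:dense}}
By Theorems \ref{t:up} and \ref{t:low}, it remains to prove $\varepsilon^*\gtrsim\sqrt{(D/n)\log n}$ for large $n$ when $D\ge2N$. Choose $\lfloor d_i/2\rfloor$ disjoint pairs of neighbors of each cell $i$. There are at least $(D-N)/2\ge D/4$ pairs in total.

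Take $A=\lceil n^{1/4}\rceil$, define $H$ and $\alpha_k$ by \eqref{par}, and put $\gamma_k=ck\sqrt{DH/n}$ for a small universal $c>0$. All MTs form one convoy. Each sojourn lasts $H+2k$ with probability $\alpha_k$. Given $k$, the two cells of a pair are chosen next with probabilities $(1\pm s\gamma_k)/d_i$, with a separate sign $s$ for each cell, pair and $k$. An unpaired neighbor has probability $1/d_i$.

As $n\to\infty$, the chain of cells tends to the simple random walk, uniformly in the signs. Condition on $o=i$ and $a\in(H+2k-\frac12,H+2k)$, and put $\bar G=\sum_{l\ge k}\alpha_l$. For large $n$ we have $\rho(i,a)\gtrsim d_i\bar G/(DH)$.

Reveal the last $L=\lceil2nd_i/(DH)\rceil$ cycles. The number of sojourns in a cycle has mean tending to $D/d_i$ and bounded variance. Each sojourn exceeds $H$, so these cycles cover the history with probability tending to one, uniformly in the signs. Flipping a sign of cell $i$ and index $k$ affects a cycle only through its first record. The KL divergence of the revealed cycles is therefore at most $6L\alpha_k\gamma_k^2/d_i\lesssim c^2$. Hence $\TV\le1/2$ for small $c$ and large $n$.

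For a cell $j$ in the flipped pair, $r_j$ changes by at least $\alpha_k\gamma_k/(d_i\bar G)$. Each sign thus contributes $\gtrsim\alpha_k\gamma_k/(DH)$ in Assouad's method. Summing over $k$ and the pairs gives $\varepsilon^*\gtrsim\sqrt{DH/n}\gtrsim\sqrt{(D/n)\log n}$.

\end{document}
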